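\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hk}{\mathscr{H}_k}
\newcommand{\Lone}{\mathscr{L}^1}
\newcommand{\Linf}{\mathscr{L}^\infty}
\newcommand{\dd}{\,\mathrm{d}}

\title{An Elementary Proof of the Continuity of Convolution Operators for Integrable Kernels in System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based system identification estimates an impulse response by regularized least squares in a reproducing kernel Hilbert space (RKHS). The usual formula for the estimate requires convolution with the input to be a continuous functional on that space. Khosravi and Smith proved that this is so when the input is bounded and the kernel is absolutely integrable and, in continuous time, continuous. We give a short proof of their theorem under the same hypotheses. The Cauchy--Schwarz inequality bounds a finite sum of absolute values of an impulse response in terms of a finite sum of absolute values of the kernel. In the limit, this bounds the $\Lone$ norm by a multiple of the RKHS norm, and the Riesz representation theorem completes the proof. The argument uses no vector-valued integral, no approximation of the input, no closed graph theorem, and no stability criterion for the kernel.
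\end{abstract}

\section{Introduction}

System identification builds models of dynamical systems from measured signals \cite{ljung}. For a stable linear time-invariant system, the unknown is an absolutely integrable impulse response. Pillonetto and De Nicolao \cite{pdn} proposed to search for it in a reproducing kernel Hilbert space (RKHS) \cite{aronszajn}, with the squared norm of the space as a regularizer. The kernel encodes prior knowledge such as smoothness and decay, and one formulation serves both discrete and continuous time \cite{survey}. The estimate can be computed from a finite linear system, provided that the convolution operators producing the outputs are continuous on the RKHS \cite{wahba,survey}.

Khosravi and Smith \cite[Theorem~7]{ks} established this continuity for bounded inputs and integrable Mercer kernels. They construct the element that represents the operator as a limit of Cauchy sequences in the RKHS. In continuous time, the construction passes through bounded intervals, unbounded intervals, and step-function approximations of the input. It also takes the integrability of the elements of the RKHS from a known stability criterion. In later work \cite[Theorems~5 and~9]{dsri}, the same authors obtain a direct norm bound, but under the strictly stronger assumption that $k(t,t)^{1/2}$ is integrable.

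The shortest earlier route that we know is to specialize a more general result of Carmeli, De Vito and Toigo \cite[Proposition~5]{cdt}. They form Bochner integrals of kernel sections over sets of finite measure, bound the resulting operators from $\Linf$ to the RKHS, pass to the adjoints, and exhaust the domain. If one grants that the RKHS lies in $\Lone$, continuity also follows at once from the closed graph theorem, as in the same proposition. However, that inclusion is what the Bochner integrals are there to prove, so this shortcut leaves the work to the cited criterion. Pillonetto and Bisiacco \cite{pb} have also studied when the representer theorem applies. As we recall it, their result concerns the larger class of stable kernels; we have not been able to consult their proof for comparison.

This paper proves the theorem of \cite{ks}, for bounded inputs and integrable Mercer kernels, from one inequality between finite sums. The inequality does not involve the input, and the only limits taken are limits of real numbers. It yields the inclusion in $\Lone$ and the continuity together. Our contribution is the shorter argument: the resulting norm bound is implicit in \cite{cdt}, as is the plan of estimating on bounded sets first. Two further ingredients are borrowed. Testing against signs is the classical device for bounded-input bounded-output stability, and it is applied to kernels in \cite{bp-test}. The passage between finite and integral quadratic forms of a continuous kernel goes back to Mercer \cite{mercer}, and Riemann sums of kernel sections appear in \cite[Lemma~4]{ks}.

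\section{Notation and Preliminaries}

The time set $\T$ is either $\Z_+=\{0,1,\ldots\}$ or $\R_+=[0,\infty)$, and $g_t$ is the value at $t$ of a real function $g$. In discrete time, $\Lone=\ell^1(\Z_+)$ and $\Linf=\ell^\infty(\Z)$. In continuous time, $\Lone=L^1(\R_+)$ and $\Linf=L^\infty(\R)$. Their norms are written $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For $u\in\Linf$ and $\tau\in\T$, the convolution operator is
\begin{equation}\label{eq:L}
L^u_\tau(g)=
\begin{cases}
\int_{\R_+} g_s\,u_{\tau-s}\dd s, & \T=\R_+,\\[2pt]
\sum_{s\in\Z_+} g_s\,u_{\tau-s}, & \T=\Z_+.
\end{cases}
\end{equation}
For $g\in\Lone$, this expression converges absolutely and
\begin{equation}\label{eq:holder}
|L^u_\tau(g)|\le\|u\|_\infty\|g\|_1 .
\end{equation}

We use two textbook facts. First, the Riemann sums of a continuous function on a compact interval or square converge to its integral as the mesh tends to zero. Second, by the Riesz representation theorem, a bounded linear functional on a Hilbert space is the inner product with a unique element, whose norm equals that of the functional.

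\section{Kernel-Based System Identification}

A system with an unknown impulse response in $\Lone$ is driven by $u\in\Linf$. Noisy samples $y_1,\ldots,y_N$ of its output are recorded at times $t_1,\ldots,t_N\in\T$. The set of candidate impulse responses is specified by a kernel.

\begin{definition}
A \emph{Mercer kernel} is a symmetric function $k:\T\times\T\to\R$, continuous when $\T=\R_+$, whose matrices $[k(s_i,s_j)]_{i,j=1}^n$ are positive semidefinite for all finite choices of $s_1,\ldots,s_n\in\T$. Its \emph{section} at $t$ is $k_t=k(t,\cdot)$.
\end{definition}

\begin{theorem}[Moore--Aronszajn, \cite{aronszajn}]
For every Mercer kernel $k$, there is a unique Hilbert space $\Hk$ of real functions on $\T$ that contains all sections $k_t$ and has the \emph{reproducing property}
\begin{equation}\label{eq:rep}
g_t=\langle g,k_t\rangle,\qquad g\in\Hk,\ t\in\T.
\end{equation}
\end{theorem}

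Here and below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $\Hk$. A special case of \eqref{eq:rep} is $\langle k_s,k_t\rangle=k(s,t)$. For a weight $\lambda>0$, the kernel-based estimate is the minimizer over $g\in\Hk$ of
\begin{equation}\label{eq:J}
J(g)=\sum_{i=1}^N\big(L^u_{t_i}(g)-y_i\big)^2+\lambda\|g\|^2 .
\end{equation}
To solve this problem, we need the operators $L^u_{t_i}$ to be defined on all of $\Hk$ and continuous there. The next section proves both properties for integrable kernels.

\section{Continuity of Convolution Operators}

\begin{definition}[\cite{survey}]
A Mercer kernel $k$ is \emph{integrable} if the number $\kappa\ge0$ given by
\[
\kappa^2=
\begin{cases}
\int_{\R_+}\int_{\R_+}|k(s,t)|\dd s\dd t, & \T=\R_+,\\[2pt]
\sum_{s\in\Z_+}\sum_{t\in\Z_+}|k(s,t)|, & \T=\Z_+,
\end{cases}
\]
is finite.
\end{definition}

In continuous time we need one standard observation, whose two-line proof is in the Appendix.

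\begin{lemma}\label{lem:cont}
If $k$ is a Mercer kernel on $\T=\R_+$, then every $g\in\Hk$ is continuous.
\end{lemma}

The following statement is \cite[Theorem~7]{ks}, supplemented with explicit bounds.

\begin{theorem}[Continuity of Convolution Operators]\label{thm:main}
Suppose that the Mercer kernel $k$ is integrable. Then $\Hk\subseteq\Lone$ and
\begin{equation}\label{eq:embed}
\|g\|_1\le\kappa\|g\|,\qquad g\in\Hk .
\end{equation}
For all $u\in\Linf$ and $\tau\in\T$, the operator $L^u_\tau:\Hk\to\R$ is bounded, with norm at most $\kappa\|u\|_\infty$. It has the form $L^u_\tau(g)=\langle\varphi^u_\tau,g\rangle$ for an element $\varphi^u_\tau\in\Hk$, whose value at each $t\in\T$ is
\begin{equation}\label{eq:phi}
\varphi^u_{\tau,t}=L^u_\tau(k_t)=
\begin{cases}
\int_{\R_+}k(t,s)\,u_{\tau-s}\dd s, & \T=\R_+,\\[2pt]
\sum_{s\in\Z_+}k(t,s)\,u_{\tau-s}, & \T=\Z_+.
\end{cases}
\end{equation}
\end{theorem}

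\begin{proof}
Fix $g\in\Hk$. Given $s_1,\ldots,s_n\in\T$, let $a_i\in\{-1,0,1\}$ be the sign of $g_{s_i}$. By \eqref{eq:rep} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
\begin{split}
\Big(\sum_{i=1}^n|g_{s_i}|\Big)^2
&=\Big\langle g,\sum_{i=1}^n a_ik_{s_i}\Big\rangle^2\\
&\le\|g\|^2\sum_{i,j=1}^n a_ia_j\,k(s_i,s_j)\\
&\le\|g\|^2\sum_{i,j=1}^n|k(s_i,s_j)| .
\end{split}
\end{equation}

\textbf{Case I:} $\T=\R_+$. Fix $b>0$, take $s_i=ib/n$, and multiply \eqref{eq:key} by $(b/n)^2$. The first and last sums become Riemann sums of $|g|$ on $[0,b]$ and of $|k|$ on $[0,b]^2$. Both functions are continuous, the former by Lemma~\ref{lem:cont}. Letting $n\to\infty$ therefore gives
\[
\Big(\int_0^b|g_s|\dd s\Big)^2
\le\|g\|^2\int_0^b\!\!\int_0^b|k(s,t)|\dd s\dd t
\le\kappa^2\|g\|^2 ,
\]
and letting $b\to\infty$ gives \eqref{eq:embed}.

\textbf{Case II:} $\T=\Z_+$. Take $s_i=i-1$. The last sum in \eqref{eq:key} is at most $\kappa^2$, and letting $n\to\infty$ gives \eqref{eq:embed}.

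In both cases, \eqref{eq:holder} and \eqref{eq:embed} show that $L^u_\tau$ is defined on $\Hk$ and that $|L^u_\tau(g)|\le\kappa\|u\|_\infty\|g\|$. The Riesz theorem supplies $\varphi^u_\tau$. Finally, \eqref{eq:rep} gives $\varphi^u_{\tau,t}=\langle\varphi^u_\tau,k_t\rangle=L^u_\tau(k_t)$, which is \eqref{eq:phi}.
\end{proof}

\begin{remark}
The proofs in \cite{ks} and \cite{cdt} first construct integrals of kernel sections as elements of $\Hk$, and then compute their norms. In \eqref{eq:key}, the vector is a finite sum, so it needs no construction. Taking absolute values then removes the signs, so no discontinuous function has to be approximated. The integrals of sections come out at the end, in \eqref{eq:phi}. They converge absolutely at every $t$, because $k_t\in\Hk\subseteq\Lone$.
\end{remark}

\begin{remark}
If the integrable kernel $k$ has nonnegative values, the constant $\kappa$ is optimal. Indeed, for $u\equiv1$, formula \eqref{eq:phi} gives $\|\varphi^u_\tau\|^2=L^u_\tau(\varphi^u_\tau)=\kappa^2$. On the other hand, there are non-integrable kernels with $\Hk\subseteq\Lone$ \cite{bp-sum}. Like the theorem of \cite{ks}, Theorem~\ref{thm:main} does not cover them.
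\end{remark}

For completeness, we recover the existence and uniqueness result \cite[Corollary~8]{ks} by the usual completion of the square.

\begin{corollary}
Suppose that $k$ is an integrable Mercer kernel, $u\in\Linf$, and $\lambda>0$. Put $\varphi_i=\varphi^u_{t_i}$, $y=(y_1,\ldots,y_N)^{\mathsf T}$, and $O=[L^u_{t_j}(\varphi_i)]_{i,j=1}^N$. Then $J$ has exactly one minimizer in $\Hk$, namely
\[
g^\star=\sum_{i=1}^Nc_i\varphi_i,\qquad c=(O+\lambda I)^{-1}y .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $O$ is the Gram matrix of $\varphi_1,\ldots,\varphi_N$, so $O+\lambda I$ is invertible. The residuals of $g^\star$ are $L^u_{t_i}(g^\star)-y_i=(Oc-y)_i=-\lambda c_i$. For $h\in\Hk$, the terms of $J(g^\star+h)$ that are linear in $h$ therefore add up to
\[
-2\lambda\sum_{i=1}^Nc_i\langle\varphi_i,h\rangle+2\lambda\langle g^\star,h\rangle=0 .
\]
Hence
\[
J(g^\star+h)=J(g^\star)+\sum_{i=1}^N\langle\varphi_i,h\rangle^2+\lambda\|h\|^2 ,
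\]
which exceeds $J(g^\star)$ whenever $h\ne0$.
\end{proof}

\section{Conclusion}

For an integrable Mercer kernel, the finite inequality \eqref{eq:key} passes to the limit and bounds the $\Lone$ norm on the RKHS. For every bounded input, this gives the continuity of the convolution operators, the formula for their representers, and a unique solution of the identification problem. The two time domains differ only in the choice of points and in the limit taken.

\appendix[Proof of Lemma~\ref{lem:cont}]

By \eqref{eq:rep} and the Cauchy--Schwarz inequality,
\[
\begin{split}
|g_s-g_t|^2&=\langle g,k_s-k_t\rangle^2\\
&\le\|g\|^2\big(k(s,s)-2k(s,t)+k(t,t)\big).
\end{split}
\]
The right-hand side tends to zero as $s\to t$, since $k$ is continuous. \qed

\begin{thebibliography}{99}
\footnotesize

\bibitem{ljung}
L.~Ljung, \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall, 1999.

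\bibitem{pdn}
G.~Pillonetto and G.~De~Nicolao, ``A new kernel-based approach for linear system identification,'' \emph{Automatica}, vol.~46, no.~1, pp.~81--93, 2010.

\bibitem{aronszajn}
N.~Aronszajn, ``Theory of reproducing kernels,'' \emph{Trans. Amer. Math. Soc.}, vol.~68, pp.~337--404, 1950.

\bibitem{survey}
G.~Pillonetto, F.~Dinuzzo, T.~Chen, G.~De~Nicolao, and L.~Ljung, ``Kernel methods in system identification, machine learning and function estimation: A survey,'' \emph{Automatica}, vol.~50, no.~3, pp.~657--682, 2014.

\bibitem{wahba}
G.~Wahba, \emph{Spline Models for Observational Data}. SIAM, 1990.

\bibitem{ks}
M.~Khosravi and R.~S.~Smith, ``The existence and uniqueness of solutions for kernel-based system identification,'' \emph{Automatica}, vol.~148, 110728, 2023. Statement numbers refer to arXiv:2204.08092 (April 2022).

\bibitem{dsri}
M.~Khosravi and R.~S.~Smith, ``Diagonally square root integrable kernels in system identification,'' arXiv:2302.12929, 2023.

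\bibitem{cdt}
C.~Carmeli, E.~De~Vito, and A.~Toigo, ``Vector valued reproducing kernel Hilbert spaces of integrable functions and Mercer theorem,'' \emph{Analysis and Applications}, vol.~4, no.~4, pp.~377--408, 2006. Statement numbers refer to the preprint ``Reproducing kernel Hilbert spaces and Mercer theorem,'' arXiv:math/0504071.

\bibitem{pb}
G.~Pillonetto and M.~Bisiacco, ``Kernel-based linear system identification: When does the representer theorem hold?'' \emph{Automatica}, vol.~159, 111347, 2024.

\bibitem{bp-test}
M.~Bisiacco and G.~Pillonetto, ``On the stability test for reproducing kernel Hilbert spaces,'' arXiv:2305.02213, 2023.

\bibitem{mercer}
J.~Mercer, ``Functions of positive and negative type, and their connection with the theory of integral equations,'' \emph{Philos. Trans. Roy. Soc. London Ser.~A}, vol.~209, pp.~415--446, 1909.

\bibitem{bp-sum}
M.~Bisiacco and G.~Pillonetto, ``Kernel absolute summability is only sufficient for RKHS stability,'' arXiv:1909.02341, 2019.

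\end{thebibliography}

\end{document}
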